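# The Tail of the Alternating Direction Method on Network Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Shroff attribute the slow "tail convergence" of the Eckstein–Bertsekas ADMM for linear programming to its linearized subproblem, and propose a splitting whose subproblem is minimized exactly. We ask how much of the tail a better splitting can remove on sparse, structured matrices. For every constraint matrix and most optimal bases, we prove that the number of iterations per digit is at least the order of a low quantile of the Markowitz counts of the optimal simplex tableau. This holds for every diagonal scaling and row preconditioner, even one computed from a noisy copy of the optimal basis. For $N\times N$ transportation with a uniformly random optimal tree, the best tail has order $N^{5/2}$, and both methods attain it. On the $L\times L$ grid, up to logarithms, both methods need $L^{13/4}$ iterations per digit while the best order is $L^{5/2}$. The Wang–Shroff method attains that order once the equality constraints are multiplied by $L^{3/8}$.

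## 1 Introduction

We study the last phase of the Alternating Direction Method of Multipliers (ADMM) on the linear program (LP)

$$\min_{x\in\mathbb R^n}\ c^Tx\quad s.t.\quad Ax=b,\ x\ge 0, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. Wang and Shroff [1] observe that the ADMM of Eckstein and Bertsekas [2] slows down near the solution, and trace this to a local approximation of the augmented Lagrangian. Their own splitting avoids the approximation. Its rate bound has $\|A\|^2$ in place of $\|A\|_F^2+mn$, but both bounds also contain a Hoffman constant of unknown size. This leaves a natural question: *on a given structured matrix, how much of the tail is due to the splitting, and how much is forced by the structure?*

Near a nondegenerate solution, ADMM is a linear iteration whose rate is determined by an angle between subspaces [3, 4]. For the closely related primal-dual hybrid gradient method (PDHG), Xiong bounds the last phase through the optimal basis [7] and evaluates the bound for sub-Gaussian matrices [8]. Liu, Lu and Ge [9] give a local rate that amounts to $O(N^3)$ iterations per digit for transportation. These are upper bounds for particular step sizes, and the lower bounds in [10] use specially constructed instances. We know of no earlier lower bound that holds for every matrix and every scaling, and no sharp answer for networks.

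Our contributions are as follows. (i) We bound the tail from below by the zero pattern of the optimal tableau, with no assumption on $A$. (ii) We show that the bound survives when the preconditioner sees the optimal basis with any fixed positive error rate. (iii) We determine the best tail for transportation and grid flows, and the tails of both existing methods (Table 1).

**Table 1:** Iterations per digit for a uniformly random optimal tree. Grid entries hold up to powers of $\log L$.

| Problem | $mn$ | Method of [2] | Method of [1] | Best in the family (2) |
|---|---|---|---|---|
| $N\times N$ transportation | $N^3$ | $N^{5/2}$ | $N^{5/2}$ | $N^{5/2}$ |
| $L\times L$ grid | $L^4$ | $L^{13/4}$ | $L^{13/4}$ | $L^{5/2}$ |

Several ingredients come from elsewhere. Exposing a small singular value by isolating one column is an idea of Rudelson and Vershynin [14] for i.i.d. matrices. Our network upper bounds use the total-stretch bound for tree preconditioners [13]. The grid exponents come from the exponent $5/4$ of loop-erased random walk [15, 16], through estimates of Barlow and Masson [17].

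## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the spectral norm and $A_j$ for column $j$. A *basis* is a set $B$ of $m$ columns with $A_B$ invertible. We exclude the trivial case of a single basis.

A *pivot* of $B$ is a pair $i\in B$, $j\notin B$ at which the tableau $A_B^{-1}A$ is nonzero. It leads to the *adjacent* basis $B'=B-i+j$, written $B'\sim B$. Let $s(B)\ge1$ be the number of pivots.

Let $\alpha_j-1$ and $\beta_i-1$ be the numbers of pivots in column $j$ and row $i$. The *count* of the pivot $(i,j)$ is $\alpha_j\beta_i$. Up to a shift of each factor, this is the Markowitz count [11], which measures the arithmetic cost of the pivot. For $0<\phi<1$, let $M_\phi(B)$ be the largest number such that at most $\phi s(B)$ pivots have a smaller count. Row operations and column scalings of $A$ do not change it.

### 2.2 Applications

**Network flows.** Here $A$ is the incidence matrix of a connected directed graph, with the row of one root vertex deleted. Bases are spanning trees. The number $\alpha_j$ is the length of the cycle closed by arc $j$, and $\beta_i$ is the size of the cut defined by tree arc $i$. Transportation is the case of $K_{N,N}$.

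**Random instances.** The tail depends on $b,c$ only through the optimal basis $B$, and every basis is the nondegenerate optimum for some $b,c$. Unless stated otherwise, $B$ is uniform among all bases.

This is also the law in the classical sign-invariant model [12]. Fix generic $b,c$, reverse each inequality $x_j\ge0$ by a fair coin, and condition on solvability. Each basis is optimal for exactly one outcome of the coins. A reversal negates a column, which affects none of the quantities below.

### 2.3 Tail Convergence of the Existing Methods

A *splitting* is a pair $(D,H)$ with $D$ positive diagonal and $H\succeq ADA^T$. It defines the preconditioned PDHG iteration [5]

$$x^+=[x-D(c+A^Tz)]_+,\qquad z^+=z+H^{-1}\big(A(2x^+-x)-b\big). \tag{2}$$

The next two lemmas restate standard facts [3, 4, 6] in the form we need. All proofs are in the appendices.

**Lemma 1.** (Common form) *The method of [2] is (2) with $D=\mathrm{diag}(1/(\rho\|A_j\|^2))$ and $H=\mathrm{diag}(q_l)/\rho$, where $q_l$ is the number of nonzeros in row $l$. The method of [1] with exact subproblems, applied to the constraints $tAx=tb$, is (2) with $D=I/\rho$ and $H=(AA^T+t^{-2}I)/\rho$.*

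Define the *tail time* $\kappa$ and the *tableau norm* $\chi_B(D)$ by

$$\kappa=\|D_B^{-1/2}A_B^{-1}H^{1/2}\|^2\ \ge\ \chi_B(D)^2=\|D_B^{-1/2}A_B^{-1}AD^{1/2}\|^2\ \ge 1. \tag{3}$$

The first inequality follows from $H\succeq ADA^T$. We write $\kappa_{EB}$ and $\kappa_{WS}(t)$ for the two methods of Lemma 1. The published method of [1] has $t=1$.

**Lemma 2.** (Tail rate) *Let $B$ be a primal and dual nondegenerate optimal basis, and let $\Phi$ denote the map (2).*

*(i) From almost every start near the solution, the $k$th root of the error after $k$ iterations tends to $\sqrt{1-1/\kappa}$.*

*(ii) Let $\kappa>1$. Consider a scheme whose points are convex combinations of earlier points $p$ and their reflections $2\Phi(p)-p$. From some starts arbitrarily near the solution, it needs at least $\frac23\sqrt\kappa$ evaluations of $\Phi$ to halve the error in the seminorm $(x^TD^{-1}x-2z^TAx+z^THz)^{1/2}$.*

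Thus one digit costs order $\kappa$ iterations. Part (ii) covers relaxation, restarted averaging and Halpern anchoring.

## 3 A Lower Bound for Every Constraint Matrix

A single tableau can be dense and still have small norm, through cancellation or scaling. The next lemma is what prevents this from happening at most bases at once.

**Lemma 3.** (Effect of one pivot) *Let $B'=B-i+j$ be adjacent to $B$. Let $v$ be a unit vector in $\ker A$ supported on $B+j$, and let $w$ be a unit vector in the row space of $A$ that vanishes on $B-i$. Then*

$$\chi_B(I)+\chi_{B'}(I)\ge \frac1{|v_jw_j|}. \tag{4}$$

*Moreover, every basis $B$ satisfies*

$$\sum_{B'\sim B}s(B')\le 2s(B)^2. \tag{5}$$

The vectors $v$ and $w$ have $\alpha_j$ and $\beta_i$ nonzero entries. Unless $v_j$ or $w_j$ is unusually large, (4) gives one of the two bases a squared tableau norm of order at least $\alpha_j\beta_i$.

The remaining difficulty is that the graph of bases is irregular, so a few bases of high degree might absorb most pivots. Inequality (5) controls this, and a positive semidefinite kernel on the bases completes the argument.

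**Theorem 1.** (Fill forces a slow tail) *Let $\pi$ be a probability distribution on the bases of $A$ with $\pi(B')\le\Lambda\pi(B)$ whenever $B'\sim B$. For every positive diagonal $D$ and every $0<\phi<1$,*

$$\pi\{B:\ \chi_B(D)^2\le\phi^2M_\phi(B)\}\le450\,\Lambda^2\phi .$$

Nonuniform $\pi$ lets us treat preconditioners that depend on the instance. Fix $0<\eta\le\frac12$. Form a hint $\hat B$ by reporting, for each column, whether it belongs to $B$, with independent errors of probability $\eta$. A splitting is *$\eta$-informed* if $D$ is a function of $A$ and $\hat B$. The matrix $H\succeq ADA^T$ may depend on the whole instance.

**Corollary 1.** (Informed preconditioners) *Every $\eta$-informed splitting satisfies $\kappa>\phi^2M_\phi(B)$ with probability at least $1-450\eta^{-4}\phi$.*

The noise is necessary. If $B$ is known exactly, take $D_B=I$ and $H=ADA^T$, and let the other entries of $D$ tend to zero. Then $\kappa\to1$.

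**Remark 1.** The low quantile cannot be replaced by the median. Join two terminals by $10r$ disjoint paths of $r$ arcs each, and also by a chain of $10r$ bundles of $r$ parallel arcs each. A uniform spanning tree uses every bundle with probability $1/101$. In that case $100r^2$ pivots have count $121r^2$, and fewer than $20r^2$ other pivots exist. Yet $\chi_B(D)^2\to r$ if $D$ equals $1$ on the bundles and tends to zero uniformly on the paths. So on some networks a fixed scaling gives a polynomial gain with constant probability.

## 4 Tail Analysis of Network Problems

For a network, all entries of $A_B^{-1}A$ and $A_B^{-1}$ lie in $\{0,\pm1\}$. The Frobenius norm of the nonbasic block gives $\chi_B(I)^2\le1+s(B)$. Lemma 1 and $\|A_j\|^2\in\{1,2\}$ give

$$\tfrac12\big(\chi_B(I)^2+t^{-2}\|A_B^{-1}\|^2\big)\le\kappa_{WS}(t)\le1+s(B)+t^{-2}\|A_B^{-1}\|^2, \tag{6}$$

$$\min_lq_l\cdot\|A_B^{-1}\|^2\le\kappa_{EB}\le2\max_lq_l\cdot\|A_B^{-1}\|^2. \tag{7}$$

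The lower bound of Section 3 therefore matches (6), for large $t$, whenever $M_\phi(B)$ has the order of $s(B)$. We prove that this holds for the following two families, although both graphs contain many cycles of length four.

**Theorem 2.** (Transportation) *For all $\eta,\delta>0$ there are $c_0,C_0>0$ with the following property for all large $N$. On $K_{N,N}$, every $\eta$-informed splitting has $\kappa\ge c_0N^{5/2}$ with probability at least $1-\delta$. With probability at least $1-\delta$, both $\kappa_{EB}$ and $\kappa_{WS}(1)$ are at most $C_0N^{5/2}$.*

For the grid, $a\lesssim b$ means $a\le b(\log L)^C$ for an absolute constant $C$ and all large $L$. We write $a\approx b$ if both $a\lesssim b$ and $b\lesssim a$.

**Theorem 3.** (Grid flows) *Fix $\eta>0$ and an $\eta$-informed splitting on the $L\times L$ grid. With probability $1-O_\eta(1/\log L)$,*

$$\kappa\gtrsim L^{5/2},\qquad\kappa_{EB}\approx L^{13/4},\qquad\kappa_{WS}(t)\approx L^{5/2}+t^{-2}L^{13/4}\ \text{ for all }t>0 .$$

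**Remark 2.** At $t=1$, exact minimization does not improve the exponent of the tail in either family. On the grid its advantage appears after rescaling, and $t=L^{3/8}$ already gives the best exponent. The matrix $I+t^2AA^T$, which is factored once in [1, Section 5.1], has the same sparsity pattern for every $t$. So the gain of $L^{3/4}$ does not raise the order of the work per iteration.

## 5 Conclusions

The zero pattern of the optimal tableau bounds the ADMM tail from below for every matrix, and the bound gives the correct exponent for transportation and grid flows. The results concern the local phase of nondegenerate problems. The network exponents are for a uniform optimal tree, and other instance distributions may give other exponents. The constant in Theorem 1 is not optimized. Removing the logarithms from Theorem 3 and treating three-dimensional grids remain open.

## A Proof of Lemma 1

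Let $R=\mathrm{diag}(q_l)$. The method of [2] is

$$x^+=[x-D(c-A^T\mu+\rho A^TR^{-1}(Ax-b))]_+,\qquad\mu^+=\mu-\rho R^{-1}(Ax^+-b).$$

Substituting $z=-\mu+\rho R^{-1}(Ax-b)$ gives (2). Cauchy–Schwarz on the support of each column gives $\sum_j(A_j^Tz)^2/\|A_j\|^2\le z^TRz$, so $H\succeq ADA^T$.

For [1], first let $t=1$. Its updates are

$$y^{k+1}=[x^{k+1}+z_y^k/\rho]_+,\quad z_x^{k+1}=z_x^k+\rho(Ax^{k+1}-b),\quad z_y^{k+1}=z_y^k+\rho(x^{k+1}-y^{k+1}).$$

The optimality condition for $x^{k+1}$ is $c+A^Tz_x^{k+1}+z_y^k+\rho(x^{k+1}-y^k)=0$. Hence

$$y^{k+1}=[y^k-(c+A^Tz_x^{k+1})/\rho]_+ .$$

Let $\Delta=z_x^{k+2}-z_x^{k+1}$. Subtracting two consecutive optimality conditions gives $x^{k+2}=2y^{k+1}-y^k-A^T\Delta/\rho$, and so

$$(I+AA^T)\Delta=\rho\big(A(2y^{k+1}-y^k)-b\big).$$

Thus $(y^k,z_x^{k+1})$ follows (2). For general $t$, replace $(A,b)$ by $(tA,tb)$ and put $z=tz_x$. ∎

## B Proof of Lemma 2

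Near the solution, one step sets the nonbasic variables to zero and does not truncate the basic ones. Put

$$\xi=D_B^{-1/2}(x_B-x_B^*),\qquad\zeta=H^{1/2}(z-z^*),\qquad W=H^{-1/2}A_BD_B^{1/2}.$$

From then on, $\xi^+=\xi-W^T\zeta$ and $\zeta^+=\zeta+W(2\xi^+-\xi)$. The singular values of $W$ lie in $(0,1]$, and the smallest is $\kappa^{-1/2}$. Each singular value $\sigma=\sin\theta$ contributes the block

$$J=\begin{pmatrix}1&-\sigma\\ \sigma&1-2\sigma^2\end{pmatrix},$$

whose eigenvalues are $e^{\pm i\theta}\cos\theta$. Small errors therefore stay in this linear regime.

If $\kappa=1$, all blocks are nilpotent. Otherwise the slowest block is invertible, so its component after the first step is a nonzero linear function of the initial error. This proves (i).

For (ii), start in the plane of the slowest block. The squared seminorm there is $\xi^2-2\sigma\xi\zeta+\zeta^2$, and $J$ multiplies it by $\cos^2\theta$. In this metric $2J-I$ is a rotation by $2\theta$, so the scheme never leaves the linear regime.

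After $k$ evaluations, the initial error has been multiplied by $P(2J-I)$, where $P$ has degree at most $k$ and nonnegative coefficients summing to one. If $k\theta<\pi/3$, then

$$|P(e^{2i\theta})|\ge\mathrm{Re}\big(e^{-ik\theta}P(e^{2i\theta})\big)\ge\cos k\theta>\tfrac12 .$$

Since $\theta\le\pi/(2\sqrt\kappa)$, the claim follows. ∎

## C Proof of Lemma 3

Let $P_Bx$ be the unique vector supported on $B$ with $AP_Bx=Ax$. Then $\|P_B\|=\chi_B(I)$.

The difference $P_{B'}x-P_Bx$ is a multiple of $v$, and its $j$th entry is $(P_{B'}x)_j$. Since $w$ lies in the row space, $w^Tx=w^TP_{B'}x=w_j(P_{B'}x)_j$. Therefore

$$P_{B'}-P_B=\frac{vw^T}{v_jw_j},$$

and (4) follows from the triangle inequality.

A pivot preserves the number of nonzeros in its own row and column of the nonbasic block. Elsewhere it creates at most $(\alpha_j-1)(\beta_i-1)$ nonzeros. Hence

$$\sum_{B'\sim B}s(B')\le s(B)^2+\sum_{j\notin B}(\alpha_j-1)\sum_{i\in B}(\beta_i-1)=2s(B)^2 .\qquad∎$$

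## D Proof of Theorem 1 and Corollary 1

Replace $A$ by $AD^{1/2}$ and write $\chi_B=\chi_B(I)$. We may assume $\phi\le1/450$. Let $\mathcal B$ be the set of bases, and put

$$u=\frac1{2\phi},\qquad\mathcal G=\{B:\chi_B^2\le\phi^2M_\phi(B)\}.$$

Call a pivot of $B$ *regular* if its count is at least $M_\phi(B)$.

**Cliques.** Each set $S$ of $m+1$ columns of rank $m$ defines a *column clique*, consisting of the bases inside $S$. If $v$ is a unit kernel vector supported on $S$, give the basis $S-e$ the mass $v_e^2$.

Each independent set $R$ of $m-1$ columns defines a *row clique*, consisting of the bases that contain $R$. If $w$ is a unit row-space vector vanishing on $R$, give the basis $R+e$ the mass $w_e^2$.

The masses in each clique sum to one, and its members are pairwise adjacent. An adjacent pair lies in exactly one clique of each kind, and these have sizes $\alpha_j$ and $\beta_i$. In particular, $\sum_{K\ni B}(|K|-1)=2s(B)$.

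Call $K$ *large* if $|K|\ge u$, and put $f(B)=\pi(B)/s(B)$. Since $u\ge225$, every $\mathcal X\subseteq\mathcal B$ satisfies

$$\sum_{K\text{ large}}|K|\sum_{B\in\mathcal X\cap K}f(B)\le2.01\,\pi(\mathcal X). \tag{8}$$

**The kernel.** Define

$$\omega(B,B')=\frac1{1/f(B)+1/f(B')}=\int_0^\infty e^{-\tau/f(B)}e^{-\tau/f(B')}\,d\tau .$$

This kernel is positive semidefinite. It is at most $f(B)$, and at most $(f(B)+f(B'))/4$. Let $Q_K(\mathcal X,\mathcal Y)$ be the sum of $\omega(B,B')$ over $B\in\mathcal X\cap K$ and $B'\in\mathcal Y\cap K$. Let $Q=\sum_{K\text{ large}}Q_K$. All these forms obey the Cauchy–Schwarz inequality.

**Claim 1:** $Q(\mathcal G,\mathcal G)\ge0.1\,\pi(\mathcal G)^2/\Lambda^2$.

Let $B\in\mathcal G$. Its regular pivots have count at least $\chi_B^2/\phi^2\ge\phi^{-2}$, so each lies in a large clique. Summing over these pivots,

$$\sum\omega(B,B')\overset{(a)}\ge\sum\frac{\pi(B)}{s(B)+\Lambda s(B')}\overset{(b)}\ge\frac{\pi(B)(1-\phi)^2s(B)^2}{3\Lambda s(B)^2}\ge\frac{0.33\,\pi(B)}\Lambda .$$

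Here (a) uses the hypothesis on $\pi$, and (b) uses Cauchy–Schwarz and (5). Thus $Q(\mathcal G,\mathcal B)\ge0.33\,\pi(\mathcal G)/\Lambda$. By (8), $Q(\mathcal B,\mathcal B)\le1.005$. The claim follows from $Q(\mathcal G,\mathcal B)^2\le Q(\mathcal G,\mathcal G)Q(\mathcal B,\mathcal B)$.

**Claim 2:** $Q(\mathcal G,\mathcal G)\le45\,\phi\,\pi(\mathcal G)$.

Put $a=2.01\,\phi\,\pi(\mathcal G)$. By (8), the diagonal terms contribute at most $a$.

Let $\mathcal G_K$ consist of the bases in $\mathcal G\cap K$ whose mass is at least $u/|K|$. Then $|\mathcal G_K|\le|K|/u$, so $\mathcal G_K$ is empty unless $K$ is large. By (8) again,

$$\sum_KQ_K(\mathcal G_K,\mathcal G_K)\le\sum_K\frac{|\mathcal G_K|}2\sum_{B\in\mathcal G_K}f(B)\le a .$$

Now consider unordered adjacent pairs within $\mathcal G$. Those whose pivot is irregular in at least one direction have total $\omega$-weight at most $\sum_{B\in\mathcal G}\phi s(B)f(B)=\phi\,\pi(\mathcal G)$.

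For every other pair, both tableau norms are at most $\phi\sqrt{\alpha_j\beta_i}$. Then (4) gives $(\alpha_jv_j^2)(\beta_iw_j^2)\ge u^2$. Hence either $B\in\mathcal G_K$ for the column clique, or $B'\in\mathcal G_K$ for the row clique. These pairs have total weight at most

$$\sum_KQ_K(\mathcal G_K,\mathcal G)\le\sqrt{a\,Q(\mathcal G,\mathcal G)} .$$

Each unordered pair is counted at most four times in $Q(\mathcal G,\mathcal G)$. Therefore

$$Q(\mathcal G,\mathcal G)\le a+4\phi\pi(\mathcal G)+4\sqrt{aQ(\mathcal G,\mathcal G)}\le9a+4\phi\pi(\mathcal G)+\tfrac12Q(\mathcal G,\mathcal G).$$

This proves Claim 2. The two claims together give the theorem.

For the corollary, condition on $\hat B$, which fixes $D$. The conditional law of $B$ is proportional to $(\eta/(1-\eta))^{|B\triangle\hat B|}$. It satisfies the hypothesis with $\Lambda=\eta^{-2}$. Apply the theorem and (3). ∎

## E Proof of Theorem 2

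**Cycles.** Contract a given subtree with $p$ and $q$ vertices on the two sides. By the matrix-tree theorem, the subtree lies in $B$ with probability

$$N^{2-p-q}\big(1-(N-p)(N-q)/N^2\big).$$

Sum this over the paths between fixed vertices $x,y$ on opposite sides. The sum telescopes to

$$\Pr\big(\mathrm{dist}_B(x,y)\ge2k+1\big)=\prod_{l=1}^k(1-l/N)^2 .$$

This lies between $1-k(k+1)/N$ and $e^{-k^2/N}$. By the triangle inequality, all expected tree distances are $O(\sqrt N)$.

Since $\|A_B^{-1}\|_F^2$ is the sum of the distances to the root, we get $\mathbb E\,s(B)=O(N^{5/2})$ and $\mathbb E\|A_B^{-1}\|^2=O(N^{3/2})$. The upper bounds follow from (6), (7) and Markov's inequality.

Fix small $\epsilon,\phi>0$. With probability $1-O(\epsilon^2)$, at least half of the $N^2$ pairs are at distance at least $\epsilon\sqrt N$. For large $N$ this gives $s(B)\ge\epsilon N^{5/2}/2$. On this event, the columns with $\alpha_j\le\phi\epsilon\sqrt N/4$ contain at most $\phi s(B)/2$ pivots.

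**Cuts.** Suppose the smaller side of a tree arc has $p$ and $q$ vertices in the two classes, and put $r=p+q\le N$. Its cut has size $\beta=Nr-2pq\in[Nr/2,Nr]$.

For $p,q\ge1$ and $r\le N/2$, the expected number of such arcs is

$$\binom Np\binom Nq\frac{p^{q-1}q^{p-1}(N-p)^{N-q-1}(N-q)^{N-p-1}\,\beta}{N^{2N-2}}=O\!\left(\frac{Nr}{(pq)^{3/2}}\,e^{-(p-q)^2/r}\right).$$

Here we used three estimates:

- $\binom Npp^p(N-p)^{N-p}/N^N=O(p^{-1/2})$, by Stirling's formula;
- $(q/p)^{p-q}\le e^{-(p-q)^2/r}$;
- $((N-p)/(N-q))^{p-q}\le1$.

Summing over $p+q=r$ gives $O(Nr^{-3/2})$, a bound that also holds trivially for $r=1$. So the rows with $r\le\theta N$ contain $O(\sqrt\theta N^{5/2})$ pivots in expectation, for any $\theta\le\frac12$.

Outside an event of probability $O(\epsilon^2+\sqrt\theta/(\phi\epsilon))$, the short columns and these rows together contain at most $\phi s(B)$ pivots. Then

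$$M_\phi(B)\ge\frac{\phi\epsilon\sqrt N}4\cdot\frac{\theta N^2}2 .$$

Choose $\phi$ and $\epsilon$ small in terms of $\eta$ and $\delta$, then choose $\theta$ small, and apply Corollary 1. ∎

## F Proof of Theorem 3

Let $\Gamma$ be the grid on $[1,L]^2$. Distances in the plane are in $\ell_\infty$, and an edge is located at its midpoint. Let $h(e)$ be one plus the distance from $e$ to the boundary, and let $e^*$ be the dual edge. For a square $S$, let $kS$ be the concentric square with $k$ times the radius.

**Cited facts.** Let $U$ be the uniform spanning tree of $\mathbb Z^2$, and let $U^*=\{e^*:e\notin U\}$.

1. Up to translation, $U^*$ has the law of $U$, and each edge lies in $U$ with probability $\frac12$. The trees can be coupled so that $U\cap\Gamma\subseteq B$. In a finite graph, an edge lies in the uniform tree with probability equal to its effective resistance [18, Chapters 4 and 10].
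2. Let $U(x,R)$ be the ball of radius $R$ in the path metric of $U$. There are constants $c,C>0$ such that, for all $r,\lambda\ge1$, each of the following fails with probability at most $C\exp(-c\lambda^{1/9})$:

$$U(x,r^{5/4}/\lambda)\text{ lies within distance }r\text{ of }x,\qquad|U(x,r^{5/4})|\ge r^2/\lambda. \tag{9}$$

The second fact is [17, Theorems 1.1 and 1.2], combined with the up-to-constants growth rate $r^{5/4}$ from [16].

Take $\lambda$ to be a large fixed power of $\log L$. Let $\mathcal E$ be the event that (9) holds in both $U$ and $U^*$, for all $0<r\le10L$ and all $x$ within distance $10L$ of the origin. The case $r<1$ is trivial. A union bound over $x$ and dyadic $r$ gives $\Pr(\mathcal E)\ge1-1/L$.

Put $X=B\setminus U$.

**Claim 1:** $\Pr(e\in X)=O(h(e)^{-2})$.

We may assume $h=h(e)\ge4$. By planar duality, $\Pr(e\notin B)$ is the effective resistance across $e^*$ in the dual graph of $\Gamma$.

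Let $g$ be the potential of a unit current between the ends of $e^*$ in the infinite dual lattice. It drops by $\frac12$ across $e^*$, and $|g(x)|=O(1/|x-e|)$ [19, Section 4.4]. Let $\psi$ equal $1$ within distance $h/4$ of $e$, vanish beyond $h/2$, and be $O(1/h)$-Lipschitz. Summation by parts shows that $\psi g$ has Dirichlet energy

$$\tfrac12+\sum_{x\sim y}g(x)g(y)(\psi(x)-\psi(y))^2=\tfrac12+O(h^{-2}).$$

By Dirichlet's principle, the resistance is at least $\frac12-O(h^{-2})$. Since $\Pr(e\in X)=\Pr(e\in B)-\frac12$, the claim follows.

Call an edge of a tree *$r$-central* if it lies on a tree path whose two ends are both at distance at least $r$ from it.

**Claim 2:** *Let $S$ be a square of radius $r\in[1,L]$ centered in $[1,L]^2$. On $\mathcal E$, the number of $r$-central edges of $B$ in $S$ is $\lesssim(1+|X\cap3S|)\,r^{5/4}$. For $U^*$, the number is $\lesssim r^{5/4}$.*

We may assume $r\ge4$. Let $R=(r/2)^{5/4}/\lambda$, and consider vertices of $4S$ whose pairwise $U$-distances exceed $R$. Their $U$-balls of radius $R/2$ are disjoint. By (9), these balls lie in $5S$ and each has $\gtrsim r^2$ vertices. So there are $\lesssim1$ such vertices. In particular, every $U$-path inside $4S$ has $\lesssim r^{5/4}$ edges.

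Let $Z$ be a maximal set of this kind within $3S$. Let $Y$ consist of $Z$ and the endpoints of the edges in $X\cap3S$.

Take an $r$-central edge $e$ of $B$ in $S$ with $e\in U$. Follow its path in both directions, and stop upon reaching distance $r$ from $e$ or just before an edge of $X$. In the second case the stopping vertex is in $Y$. In the first case it is joined to $Z$ by a $U$-path of length at most $R$, which stays within $r/2$ of that vertex and so avoids $e$. Thus $e$ lies on a $U$-path inside $4S$ between two points of $Y$.

The union of all such paths is covered by at most $|Y|$ of them: in each component of $U\cap4S$, join every point of $Y$ to a fixed one. Adding the edges of $X\cap S$ gives the first bound. The same argument with $X=\emptyset$ applies to $U^*$.

**Claim 3:** *For $1\le r\le L$, the number of $r$-central edges of $B$ in a fixed square of radius $O(r)$, multiplied by $1_{\mathcal E}$, has expectation $\lesssim r^{5/4}$.*

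The edges with $h(e)<16$ number $O(r)$. For dyadic $h\ge16$, cover the edges with $h\le h(e)<2h$ by $O(1+r/h)$ squares $S$ of radius $r'=\min(r,h/10)$, each centered at such an edge. By Claim 1, $\mathbb E|X\cap3S|=O(1)$.

An $r$-central edge is also $r'$-central. So Claim 2 bounds the contribution of this layer by $\lesssim(1+r/h)\,r'^{5/4}=O(r^{5/4})$. There are $O(\log L)$ layers, which proves the claim.

**Claim 4:** *For $1\le r\le L$,*

$$\mathbb E\Big[1_{\mathcal E}\cdot\#\{\text{pivots }(i,j):\min(|i-j|,h(j))\le r\}\Big]\lesssim L^{9/4}r^{1/4}. \tag{10}$$

Fix dyadic $d\ge\frac12$ and $h\ge1$. Consider the pivots with $d\le|i-j|<2d$ and $h\le h(j)<2h$.

The edge $i$ lies on the tree path between the ends of $j$, so it is $(d-\frac12)$-central in $B$. The cut of $i$ is dual to a cycle through $i^*$ and $j^*$, possibly passing through the outer face. All edges of this cycle except $i^*$ belong to $U^*$. Following it from $j^*$ in both directions shows that $j^*$ is $(\min(d,h)-1)$-central in $U^*$.

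Cover the layer $h\le h(j)<2h$ by $O(Lh/\varrho^2)$ squares of radius $\varrho=\max(1,\min(d,h)/2)$. On $\mathcal E$, each square contains $\lesssim\varrho^{5/4}$ candidates for $j$, by Claim 2. The candidates for $i$ lie in a concentric square of radius $O(d)$, and Claim 3 bounds their expected number by $\lesssim d^{5/4}$. When $\min(d,h)<2$ or $d<2$, the respective bound is trivial.

The expected number of these pivots is therefore

$$\lesssim Lh\min(d,h)^{-3/4}d^{5/4}=O\big(L^{9/4}\min(d,h)^{1/4}\big).$$

Summing over the $O(\log^2L)$ pairs $(d,h)$ proves (10).

**Claim 5:** *On $\mathcal E$, we have $s(B)\gtrsim L^{5/2}$ and $\|A_B^{-1}\|^2\gtrsim L^{13/4}$.*

Follow a $U$-path from a vertex $o$ nearest the center of $\Gamma$ until it first reaches distance $L/4$, at a vertex $o'$. This path lies in $B$. Let $\gamma$ be a subpath that stays in the annulus $L/12\le|x-o|\le L/6$ and crosses it. By (9), $\gamma$ has $\gtrsim L^{5/4}$ edges.

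The cut of each $i\in\gamma$ separates $o$ from $o'$, so its dual cycle cannot stay within distance $L/13$ of $i$. Applying (9) to $U^*$ gives $\beta_i\gtrsim L^{5/4}$. Summing over $i\in\gamma$ proves the first bound.

Next consider the $U$-balls of radius $(L/13)^{5/4}/\lambda$ about $o$ and $o'$. They are subtrees of $B$, they avoid $\gamma$, and each has $\gtrsim L^2$ vertices. Every edge of $\gamma$ separates the root from one of them, and for at least half of these edges it is the same ball.

The entry $(i,x)$ of $A_B^{-1}$ is nonzero exactly when $i$ separates $x$ from the root, and its sign depends only on $i$. So $A_B^{-1}$ contains a rank-one $\pm1$ block with $\gtrsim L^{5/4}$ rows and $\gtrsim L^2$ columns. This proves the second bound.

**The lower bound.** Let $\phi=1/\log L$ and $r=L/(\log L)^{C_1}$, where $C_1$ is large compared with the exponents hidden in (10) and Claim 5. By Markov's inequality and Claim 1, with probability $1-O(1/\log L)$ the event $\mathcal E$ holds together with both of the following:

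- At most $\phi s(B)$ pivots have $\min(|i-j|,h(j))\le r$.
- The number of edges $e\in X$ with $h(e)\ge r/4$ is $\lesssim1$.

Take any other pivot. Both its cycle and its dual cycle run from $j$ to distance $r/2$ within the region $h\ge r/4$. The dual arc lies in $U^*$. The primal arc lies in $U$ except for $\lesssim1$ edges, so it contains a $U$-path whose ends are $\gtrsim L$ apart. By (9), both $\alpha_j$ and $\beta_i$ are $\gtrsim L^{5/4}$.

Hence $M_\phi(B)\gtrsim L^{5/2}$. Corollary 1 gives $\kappa\gtrsim L^{5/2}$, and Theorem 1 gives $\chi_B(I)^2\gtrsim L^{5/2}$, with the stated probability.

**The upper bounds.** Taking $r=L$ in (10) gives $\mathbb E[1_{\mathcal E}\,s(B)]\lesssim L^{5/2}$.

On the tree path from a fixed vertex to the root, an edge at distance between $d$ and $2d$ from the nearer end is $d$-central. Summing Claim 3 over dyadic $d$ bounds the expected length of this path on $\mathcal E$ by $\lesssim L^{5/4}$. Therefore $\mathbb E[1_{\mathcal E}\|A_B^{-1}\|_F^2]\lesssim L^{13/4}$.

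By Markov's inequality and Claim 5, we have $s(B)\approx L^{5/2}$ and $\|A_B^{-1}\|^2\approx L^{13/4}$ with probability $1-O(1/\log L)$. Substituting into (6) and (7), with $2\le q_l\le4$, completes the proof. ∎
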